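# Swapping Labels: A Short Proof of the Optimality of PAV-AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilbur, Yeganova, and Kim showed that the Pool Adjacent Violators (PAV) algorithm finds the best monotone rescaling of a weak hypothesis for a round of AdaBoost. We prove this from one observation: pooling swaps positive labels at lower scores with negative labels at higher scores, and such a swap cannot increase the loss of a non-decreasing rescaling. The argument starts from the definition of PAV and covers uniqueness, infinite confidences, and truncation at once. We then give a short proof of their theorem that cyclic updates over a fixed set of weak hypotheses converge to the optimum. A small addition yields a rate independent of the size of the training set.

**Keywords:** boosting, isotonic regression, pool adjacent violators, exponential loss, convergence

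## 1. Introduction

Boosting builds a classifier as a sum of weak hypotheses, each trained with extra weight on the examples that the earlier ones handle badly. In the confidence-rated AdaBoost of Schapire and Singer (1999) these hypotheses are real valued, and each is multiplied by a constant chosen to reduce an exponential loss. Wilbur, Yeganova, and Kim (2005) replaced the constant multiple by a non-decreasing function computed with the PAV algorithm (Ayer et al., 1955). They called the result PAV-AdaBoost.

Their main theorem says that this function has the least loss among all non-decreasing functions (their Theorem 2, with a bounded version in their Corollary 1). From it they deduce that cycling through a fixed set of weak hypotheses converges to the best combination (their Theorem 3). Our purpose is to prove all three statements by a simpler route.

The optimality of PAV for wide classes of losses goes back at least to Barlow et al. (1972) and has been reproved several times. The simplest proofs we know either modify a competing function until it is constant on the pools (Gopalan et al., 2025) or verify a certificate of optimality and convert it into a bound on the loss (Hu, Tian, & Yang, 2024). We leave the competitor fixed and regard PAV as editing the labels. The edits can only help the competitor, and they do not change the loss of the PAV solution. On the edited labels the PAV solution is the best choice at each score separately, so it was also best on the original labels.

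Section 2 defines PAV. Section 3 describes the two boosting algorithms and proves optimality and convergence, using nothing beyond elementary calculus. Section 4 compares the proofs with earlier ones and identifies the ideas they share. An appendix gives the rate of convergence.

## 2. Pool adjacent violators

Let $S$ be a finite set of real scores. Each $s\in S$ has a weight $w(s)>0$, of which a fraction $p(s)\in[0,1]$ is labeled $+1$ and the rest $-1$. For $I\subseteq S$ write $w_I=\sum_{s\in I}w(s)$. The algorithm maintains a partition of $S$ into intervals, called *pools*, and a function $q$ that has a constant value $q_I$ on each pool $I$.

### 2.1. PAV algorithm

Start with one pool for each score and with $q=p$. While some pool $I$ is immediately followed by a pool $J$ with $q_I\ge q_J$, choose any such pair, merge it, and give $q$ the value

$$\bar q=\frac{w_Iq_I+w_Jq_J}{w_I+w_J}\tag{1}$$

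on $I\cup J$. Call the final function $\hat p$.

There are fewer than $|S|$ merges. The stopping rule makes $\hat p$ non-decreasing. Since pools are never split, $\hat p$ is constant on every pool formed along the way.

## 3. AdaBoost

Let $\{(x_i,y_i)\}_{i=1}^m$ be training data with $y_i\in\{1,-1\}$. In one round of boosting we have a distribution $D$ on the examples and a real valued weak hypothesis $h$. We seek a non-decreasing rescaling $g$ that minimizes the AdaBoost normalizer

$$Z=\sum_{i=1}^m D(i)\exp\bigl(-y_i\,g(h(x_i))\bigr).$$

Let $S$ consist of the scores $h(x_i)$ with $D(i)>0$. Let $w(s)$ be the total weight at the score $s$, and $p(s)$ the fraction of it labeled $+1$. Grouping the terms by score gives

$$Z=Z(p,g)=\sum_{s\in S}w(s)\left[p(s)e^{-g(s)}+(1-p(s))e^{g(s)}\right].\tag{2}$$

We allow $g$ to take the values $\pm\infty$, with $e^{-\infty}=0$, $e^{\infty}=\infty$, and $0\cdot\infty=0$.

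### 3.1. PAV-AdaBoost algorithm

Fix a bound $0<\lambda\le\infty$. In each round run PAV on $(S,w,p)$ and set

$$k(s)=\text{the truncation to }[-\lambda,\lambda]\text{ of }\ \frac12\ln\frac{\hat p(s)}{1-\hat p(s)}.\tag{3}$$

Add $k\circ h$ to the combined hypothesis and reweight the examples in proportion to $D(i)\exp(-y_ik(h(x_i)))$.

The function $k$ is non-decreasing, being a non-decreasing function of $\hat p$. The following statement is Theorem 2 of Wilbur, Yeganova, and Kim when $\lambda=\infty$, and their Corollary 1 when $\lambda<\infty$.

**Theorem 1.** *Every non-decreasing $g:S\to[-\lambda,\lambda]$ other than $k$ satisfies $Z(p,g)>Z(p,k)$.*

**Proof:** Read $Z(q,g)$ as a total cost. At the score $s$ there is a mass $w(s)q(s)$ of positive labels at unit price $e^{-g(s)}$, and a mass $w(s)(1-q(s))$ of negative labels at unit price $e^{g(s)}$.

A merge can only lower $q$ on $I$ and raise it on $J$. It preserves the weight at each score and the total positive mass. It therefore amounts to swapping positive labels at scores $s\in I$ with an equal mass of negative labels at scores $s'\in J$. Per unit of mass, a swap changes the cost

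$$\text{from}\quad e^{-g(s)}+e^{g(s')}\quad\text{to}\quad e^{-g(s')}+e^{g(s)}.$$

Neither term increases, because $s<s'$. With $k$ in place of $g$ neither term changes, because $k(s)=k(s')$. This proves the two outer relations in

$$Z(p,g)\ \ge\ Z(\hat p,g)\ >\ Z(\hat p,k)\ =\ Z(p,k).\tag{4}$$

For the middle one, compare the sums score by score. The derivative of $c\mapsto\hat p(s)e^{-c}+(1-\hat p(s))e^{c}$ has the sign of $c-\frac12\ln\frac{\hat p(s)}{1-\hat p(s)}$. Its minimum on $[-\lambda,\lambda]$, which is finite, is thus attained at $k(s)$ and nowhere else. □

The swaps can be written down explicitly. For each pair $(s,s')\in I\times J$, swap the mass $w(s)w(s')(q_I-q_J)/(w_I+w_J)$. Then $s$ loses positive mass $w(s)(q_I-\bar q)$ and $s'$ gains $w(s')(\bar q-q_J)$, as (1) requires.

Scores that carry no weight do not enter $Z$. Any non-decreasing extension of $k$ to such scores, within $[-\lambda,\lambda]$, is therefore optimal on the larger domain.

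We turn to a fixed set of weak hypotheses $h_1,\dots,h_n$ and a finite $\lambda$. Identify a function on the training set with its vector of values in $\mathbb R^m$, and put

$$C_j=\{g\circ h_j:\ g\text{ non-decreasing},\ |g|\le\lambda\},\qquad L(f)=\frac1m\sum_{i=1}^m e^{-y_if(x_i)}.$$

Each $C_j$ is compact and convex. In particular $L(u_1+\dots+u_n)$ attains a minimum subject to $u_j\in C_j$.

### 3.2. PAV-AdaBoost.finite algorithm

Start with $u_1=\dots=u_n=0$. In each round perform the following steps for $j=1,\dots,n$ in order.

(i) Take $D(i)$ proportional to $\exp\bigl(-y_i\sum_{l\ne j}u_l(x_i)\bigr)$.

(ii) Compute $k$ from $D$ and $h_j$ by (3), and replace $u_j$ by $k\circ h_j$.

With the other components fixed, $L$ is a positive constant times $Z$. By Theorem 1, step (ii) therefore minimizes $L$ over $u_j\in C_j$. The next statement is Theorem 3 of Wilbur, Yeganova, and Kim.

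**Theorem 2.** *Let $u_1^t,\dots,u_n^t$ be the components after round $t$, and let $u_1^*,\dots,u_n^*$ be any minimizing choice. Then $f^t=\sum_ju_j^t$ converges to $f^*=\sum_ju_j^*$ at every training point.*

**Proof:** All sums of components lie in the cube $[-n\lambda,n\lambda]^m$. There the Hessian of $L$ is diagonal, with diagonal entries at least $2\gamma$, where $\gamma=e^{-n\lambda}/(2m)$. So for $f,f'$ in the cube Taylor's theorem gives

$$L(f')\ge L(f)+\nabla L(f)\cdot(f'-f)+\gamma\|f'-f\|^2.\tag{5}$$

Let $f^{t,j}$ be the sum just after the $j$th update of round $t$, so that $f^{t,0}=f^{t-1}$ and $f^{t,n}=f^t$. That update minimizes $L$ over the convex set $C_j$. Hence the derivative toward any point of $C_j$ is nonnegative:

$$\nabla L(f^{t,j})\cdot(v-u_j^t)\ge0\qquad(v\in C_j).\tag{6}$$

We use (5) and (6) twice. Taking $v=u_j^{t-1}$ gives

$$\gamma\|f^{t,j-1}-f^{t,j}\|^2\le L(f^{t,j-1})-L(f^{t,j}).\tag{7}$$

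Over all updates the right sides sum to at most $L(0)=1$. The steps therefore tend to zero, and $f^t-f^{t,j}\to0$ for each $j$. Taking $v=u_j^*$ gives

$$\begin{aligned}
L(f^t)-L(f^*)+\gamma\|f^t-f^*\|^2&\le\sum_{j=1}^n\nabla L(f^t)\cdot(u_j^t-u_j^*)\\
&\le\sum_{j=1}^n\bigl[\nabla L(f^t)-\nabla L(f^{t,j})\bigr]\cdot(u_j^t-u_j^*).
\end{aligned}\tag{8}$$

The last sum tends to zero, because $\nabla L$ is uniformly continuous on the cube and the components are bounded. Since $L(f^t)\ge L(f^*)$, we get $f^t\to f^*$. □

## 4. Discussion

Wilbur, Yeganova, and Kim begin by showing that every pool is *irreducible*, meaning that its initial segments have mean at least that of the whole pool. They then take a minimizing function, perturb its extreme values on a pool to show that it is constant there, and argue again for the truncated case. The chain (4) needs no structural property of the pools, no minimizer given in advance, and no perturbation.

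There are several other routes to the optimality of PAV. Barlow et al. (1972, Theorem 1.10) pass from least squares isotonic regression to Bregman losses. Jordan, Mühlemann, and Ziegel (2019) write a loss as a mixture of threshold losses and optimize the level sets. Brümmer and du Preez (2013) and Gopalan et al. (2025) show that an optimal function can be kept constant across each merge. This exchange argument uses the unimodality of the loss on a pool, and it divides into cases according to where the competitor's values lie. A label swap helps a monotone competitor wherever its values lie, so no cases arise.

The closest work is that of Hu, Tian, and Yang (2024), who also set out to simplify the proof. They certify optimality through a quantity called the omnigap, which a separate lemma converts into a bound on the loss associated with a link function. The certificate combines the calibration of $\hat p$ with the classical inequality

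$$\sum_{s\in S} w(s)\bigl(\hat p(s)-p(s)\bigr)\varphi(s)\ge0\qquad(\varphi\text{ non-decreasing}).\tag{9}$$

For finite $g$, the first relation in (4) is (9) with $\varphi=e^g-e^{-g}$. We claim neither this inequality nor the idea of following PAV one merge at a time. The pattern of (4), in which one averages the data and then optimizes pointwise, is also familiar from the ironing argument of Myerson (1981).

Our simplification is to read each merge as a swap and apply it to the loss itself. This removes the certificate, the conversion lemma, and the change of variable that puts the exponential loss into link form. Costs are compared and never subtracted, so pools with $\hat p\in\{0,1\}$ need no separate treatment, although the change of variable is infinite there. Truncation and uniqueness come from the same one-variable minimization.

The swap uses only that the price of a positive label is non-increasing in the prediction and the price of a negative label is non-decreasing. The regular proper scoring rules of Brümmer and du Preez have this property, and for them $\hat p(s)$ is itself a best prediction at $s$ on the edited labels. Thus (4), with $k=\hat p$ and $\ge$ in the middle, also proves that PAV is optimal for all such rules.

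Algorithm 3.2 is a case of block coordinate descent, for which general convergence results are known (Tseng, 2001; Hong et al., 2017). Cyclic use of PAV goes back to Bacchetti (1989), and Mammen and Yu (2007) prove convergence for least squares. Inequalities (7) and (8) are versions of the sufficient descent and cost-to-go estimates of Hong et al., so the method behind Theorem 2 is not new. The saving comes from measuring distances between sums. The loss is strongly convex in the sum on the cube, though in general not in the list of components. The single inequality (5) then supplies both estimates and bounds $\|f^t-f^*\|$ directly, with no recursion to solve. The original proof's convergent subsequences, appeal to continuity of the PAV update, and analysis of fixed points are all unnecessary.

## Appendix

Here we sharpen (5) to obtain a rate that involves neither $m$ nor $e^{n\lambda}$. Nothing above depends on this appendix.

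**Corollary 1.** *In the setting of Theorem 2, for every $t\ge0$,*

$$L(f^t)-L(f^*)\le\frac{\max\{1,\,32\lambda^2n^3\}}{t+1}.$$

**Proof:** Write $\varepsilon_t=L(f^t)-L(f^*)$ and $r(f)_i=m^{-1/2}e^{-y_if(x_i)/2}$. Then $\|r(f)\|^2=L(f)$ and $\nabla L(f)_i=-y_i\,r(f)_i^2$. From $e^{z/2}\ge1+z/2$ we have

$$e^z\ge1+z+(e^{z/2}-1)^2.$$

Put $z=-y_i(f'(x_i)-f(x_i))$, multiply by $r(f)_i^2$, and sum over $i$. The result is (5) with its last term replaced by $\|r(f')-r(f)\|^2$. Hence (7) holds with $\|r(f^{t,j-1})-r(f^{t,j})\|^2$ on the left. The triangle and Cauchy–Schwarz inequalities give

$$\|r(f^t)-r(f^{t,j})\|^2\le n(\varepsilon_{t-1}-\varepsilon_t).$$

Every iterate has $\|r\|^2\le L(0)=1$. Factoring the difference of squares and using Cauchy–Schwarz again, we obtain

$$\|\nabla L(f^t)-\nabla L(f^{t,j})\|_1\le2\sqrt{n(\varepsilon_{t-1}-\varepsilon_t)}.$$

Since $\|u_j^t-u_j^*\|_\infty\le2\lambda$, inequality (8) yields $\varepsilon_t^2\le A(\varepsilon_{t-1}-\varepsilon_t)$ with $A=16\lambda^2n^3$.

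Let $K=\max\{1,2A\}$, so that $\varepsilon_0\le K$. If $t\ge1$ were the first round with $\varepsilon_t>K/(t+1)$, we would have

$$\frac{K^2}{(t+1)^2}<\varepsilon_t^2<A\left(\frac Kt-\frac K{t+1}\right)=\frac{AK}{t(t+1)}.$$

This gives $K<A(t+1)/t\le2A$, a contradiction. □
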